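# A Global Pseudo-Polynomial Complexity Analysis for the Wide-Neighbourhood Primal–Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the primal–dual interior-point algorithm that uses a fixed centering parameter and takes the longest step in an ∞-norm neighbourhood of the central path. For an integral $m\times n$ constraint matrix with largest subdeterminant $\Delta$, Tunçel bounded the number of iterations needed for $t$ bits of precision by $O(m^2\kappa^2(D)\Delta^2t)$. The condition number $\kappa(D)$ of the scaling matrix is in general unbounded along a run. We remove it. For fixed $m$ and $\Delta$, the algorithm needs at most $\sqrt n\,(\log n)^{O(1)}\,t$ iterations. If the radius of the neighbourhood is at most one sixth of the centering parameter, or if each step is subject to a suitable constant cap on the relative change of the variables, the bound improves to $O(t)+\sqrt n\,(\log n)^{O(1)}$. The uncapped algorithm can need $\Omega(t+\sqrt n)$ iterations even when $m=\Delta=1$.

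**Keywords:** Linear programming, primal–dual interior-point methods, wide neighbourhoods, oblique projections, iteration complexity.

## 1 Introduction

We ask how the number of iterations of the standard wide-neighbourhood algorithm grows with the number of variables $n$ when the number of equations $m$ stays fixed. Tunçel [12] approached this question through oblique projections and obtained the bound $O(m^2\kappa^2(D)\Delta^2t)$. As he points out, $\kappa(D)$ blows up near the optimal set, so the bound describes individual iterations better than entire runs. The best global bound we know for the algorithm is the $O(nt)$ bound of Mizuno, Todd and Ye [9]. We show that, for fixed $m$ and $\Delta$, the true exponent of $n$ is $1/2$.

The primal and dual problems are

$$
(P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.
$$

Here $n\ge2$, and $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$. When $A$ is integral, $\Delta$ denotes its largest $m\times m$ subdeterminant in absolute value. We assume that the set $\mathcal F_0$ of strictly positive feasible pairs $(x,s)$ is nonempty. The all-ones vector is $e$, and $X,S,W$ are the diagonal matrices of the vectors $x,s,w$. Products, quotients, absolute values and logarithms of vectors are taken componentwise.

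Fix $\gamma,\pi\in(0,1)$, and put $\beta:=1-\gamma$ and $\chi:=\sqrt{(2-\pi)/\pi}$. For $(x,s)\in\mathcal F_0$ let

$$
\mu:=x^Ts/n,\qquad w:=xs/\mu,\qquad \omega:=w-e,\qquad D:=X^{1/2}S^{-1/2}.
$$

The neighbourhood is $\mathcal N(\pi):=\{(x,s)\in\mathcal F_0:\|\omega\|_\infty\le1-\pi\}$. The search direction of Kojima, Mizuno and Yoshise [6] solves

$$
A\,dx=0,\qquad ds\in\operatorname{range}A^T,\qquad s\,dx+x\,ds=\gamma\mu e-xs .
$$

We mostly use the relative directions $p:=dx/x$ and $u:=ds/s$. Their sum is

$$
r:=p+u=\gamma e/w-e=-\beta e-\gamma\,\omega/w. \tag{1}
$$

Let $t\ge1$, and let $(x^0,s^0)\in\mathcal N(\pi)$ have duality gap at most $2^t$.

**Algorithm.** For $k=0,1,\dots$, as long as $(x^k)^Ts^k>2^{-t}$:

1. Compute $(dx,ds)$ at $(x^k,s^k)$.
2. Let $\alpha_k$ be the largest $\alpha\in(0,1]$ with $(x^k,s^k)+\alpha(dx,ds)\in\mathcal N(\pi)$.
3. Set $(x^{k+1},s^{k+1}):=(x^k,s^k)+\alpha_k(dx,ds)$.

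This is the generic algorithm of [12], and we call it the *plain* algorithm. The *capped* algorithm has a further constant $\theta\in(0,1)$, and in step 2 it also requires

$$
\alpha\max\{\|p\|_\infty,\|u\|_\infty\}\le\theta/\chi. \tag{2}
$$

Throughout, $C\ge1$ denotes a constant that depends only on $\gamma,\pi,\theta$ and may change between occurrences. For integral $A$ and arbitrary real $b,c$ we prove the following.

* For all $\gamma,\pi$, the plain algorithm stops within $(Cm^2\Delta^2\ln n)^{6m+4}\sqrt n\;t$ iterations.
* If $1-\pi\le\gamma/6$, it stops within $Ct+(Cm^2\Delta^2\ln n)^{6m+12}\sqrt n$ iterations. The capped algorithm satisfies this bound for all $\gamma,\pi$. The coefficient of $t$ does not depend on the instance.
* For all $\gamma,\pi$, the plain algorithm needs $\Omega(t+\sqrt n)$ iterations on an instance with $m=\Delta=1$. So $\kappa(D)$ cannot be replaced by any function of $m$ and $\Delta$.

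Several other algorithms provide a comparison. The bound $O(\sqrt n\,t)$ holds for all instances with 2-norm neighbourhoods [9], and with the modified directions of Ai and Zhang [1]. Bounds with little or no dependence on $t$ are due to Vavasis and Ye [13], Monteiro and Tsuchiya [10], Dadush et al. [4] and Allamigeon et al. [2]. Their stated bounds grow at least like $n^{1.5}$. A dependence on $n$ milder than ours is possible by reweighting the barrier, as Lee and Sidford [8] do, or by first deleting dominated copies of columns. Our subject, as in [12], is the standard algorithm applied to the problem as given.

Section 2 estimates oblique projections in a weighted norm. Section 3 amortizes the second-order terms over many iterations, which gives the first bound, and it also contains the lower bound. Section 4 proves the additive bound, and Section 5 lists what remains open.

## 2 Oblique Projections in a Weighted Norm

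We use two known results. The first is due to Ben-Tal and Teboulle [3], and its relevance here was noted in [12].

**Theorem 2.1.** *For every positive diagonal $D$ and every $v\in\mathbb R^n$, the vector $(AD^2A^T)^{-1}AD^2v$ is a convex combination of the vectors $A_J^{-T}v_J$, where $A_J$ ranges over the nonsingular $m\times m$ submatrices of $A$.*

Let $N$ be the number of distinct columns of $A$. Lee, Paat, Stallknecht and Xu [7, Theorem 2] proved:

**Theorem 2.2.** *If $A$ is integral, then up to sign and repetition it has at most $\frac12(m^2+m)\Delta^2$ nonzero columns. In particular, $N\le(m^2+m)\Delta^2+1$.*

Group the indices of equal columns into $N$ *classes*, and order each class by nondecreasing $c_j$. The first index of a class is its *leader*, and $\bar j$ denotes the leader of the class of $j$. Every dual solution satisfies

$$
s_j=s_{\bar j}+(c_j-c_{\bar j}).
$$

Hence the slacks in a class always appear in the same order, and $\|u\|_\infty$ is attained at a leader. If $j$ is the $i$-th index of its class, put $\lambda_j:=i^{-1/2}$. Define

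$$
\|v\|_\lambda:=\sum_j\lambda_j|v_j|,\qquad \Lambda:=N(1+\ln n).
$$

Then $m\le N\le\Lambda$ and $\sum_j\lambda_j^2\le\Lambda$, so $\|v\|_\lambda\le\sqrt\Lambda\,\|v\|_2$.

The oblique projection

$$
Q:=S^{-1}A^T(AD^2A^T)^{-1}AX
$$

fixes $S^{-1}\operatorname{range}A^T$ and annihilates $X^{-1}\ker A$. Consequently, if $\tilde x\in\ker A$, $\tilde s\in\operatorname{range}A^T$ and $s\tilde x+x\tilde s=f$, then

$$
\tilde s/s=Q\,\frac{f}{xs},\qquad \tilde x/x=(I-Q)\,\frac{f}{xs}. \tag{3}
$$

For $B\subseteq\{1,\dots,n\}$, let $I_B$ be the diagonal indicator matrix of $B$, and put

$$
Q_B:=I_B+(I-2I_B)Q.
$$

The rows of $Q_B$ are those of $I-Q$ on $B$ and those of $Q$ elsewhere.

**Lemma 2.3.** *Let $(x,s)\in\mathcal N(\pi)$. For all $j,l,v$ and $B$:*

(a) $|Q_{jl}|\le C\lambda_j\min\{\lambda_l,\ s_{\bar l}/s_l\}$.

(b) $\|Qv\|_2\le C\sqrt\Lambda\,\|v\|_\lambda$ *and* $\|Q_Bv\|_\lambda\le C\Lambda\|v\|_\lambda$.

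(c) $\|W^{1/2}Q_BW^{-1/2}\|_2\le1$.

(d) *If $A$ is integral, then* $|Q_{jl}|\le C\Delta\min\{s_{\bar j}/s_{\bar l},\ s_{\bar l}/s_{\bar j}\}$.

**Proof:** Let $H:=AD^2A^T$ and $d_j:=D_{jj}=\sqrt{\mu w_j}/s_j$. The matrix $\hat Q:=W^{1/2}QW^{-1/2}=DA^TH^{-1}AD$ is an orthogonal projection. Thus

$$
|Q_{jl}|\le\chi|\hat Q_{jl}|\le\chi(\hat Q_{jj}\hat Q_{ll})^{1/2}.
$$

The principal submatrix of $\hat Q$ on the class of $j$ has rank at most one. Its trace $a_j^TH^{-1}a_j\sum_{\bar l=\bar j}d_l^2$ is therefore at most 1, and

$$
\hat Q_{jj}\le \frac{d_j^2}{\sum_{\bar l=\bar j}d_l^2}\le\chi^2\min\{\lambda_j^2,\ (s_{\bar j}/s_j)^2\}.
$$

This gives (a), and (b) follows by summation.

For (c), write $W^{1/2}Q_BW^{-1/2}=\frac12\big(I+(I-2I_B)(2\hat Q-I)\big)$. This is an average of two orthogonal matrices.

For (d), apply Theorem 2.1 to a unit vector and use Cramer's rule. This gives $|a_j^TH^{-1}a_l|\le\Delta/\max\{d_{\bar j}^2,d_{\bar l}^2\}$. Now multiply by $d_jd_l\le\chi^2d_{\bar j}d_{\bar l}$. □

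## 3 Analysis of Iteration Complexity

The upper bounds in this section hold for both algorithms and for real $A$. The first lemma is standard (see [9, 12]). A superscript $+$ refers to the next iterate. We often use $\|r\|_\infty\le C$.

**Lemma 3.1.** (a) *We have $x^+s^+=xs\,(e+\alpha r+\alpha^2pu)$, $\ \mu^+=(1-\alpha\beta)\mu$, and*

$$
(1-\alpha\beta)\,\omega^+=(1-\alpha)\,\omega+\alpha^2wpu. \tag{4}
$$

(b) *Every step satisfies $1\le C\alpha_k(1+\|u^k\|_\infty^2)$.*

**Proof:** Part (a) follows from (1) and $dx^Tds=0$. By (4) and continuity, every $\alpha\le1$ with $\alpha\|wpu\|_\infty\le\gamma(1-\pi)$ keeps the point in $\mathcal N(\pi)$. Since $p=r-u$, both this condition and (2) hold for $\alpha\le 1/(C(1+\|u\|_\infty^2))$. □

Divide the iterations into consecutive *phases*, closing a phase as soon as its step sizes add up to at least 1. The step sizes of a phase add up to at most 2. Note that $\gamma^\alpha\le1-\alpha\beta\le\exp(-\alpha\beta)$. So $\ln\mu$ drops by at most $C$ in each phase, and by at least $\beta$ in each phase except possibly the last. In particular, there are at most $Ct$ phases.

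**Lemma 3.2.** *Let $\Phi$ be a phase.*

(a) *For $k,l\in\Phi$, we have $x^k\le Cn\,x^l$ and $s^k\le Cn\,s^l$.*

(b) $\sum_{k\in\Phi}\alpha_k^2\|u^k\|_\infty^2\le CN$.

**Proof:** Orthogonality gives $(x^k)^Ts^l+(x^l)^Ts^k=n(\mu_k+\mu_l)$, which implies (a). Next, $p_ju_j\le(r_j^2-u_j^2)/2$, so

$$
\ln(x_j^+s_j^+)-\ln(x_js_j)\le C\alpha-\alpha^2u_j^2/2 .
$$

Over a phase, the left sides add up to at least $-C$. Hence $\sum_k\alpha_k^2|u_j^k|^2\le C$ for each $j$. Summing over the leaders gives (b). □

Given $B$, define the *residual* $\rho:=Q_Br$. By (3), $\rho_j=p_j$ for $j\in B$ and $\rho_j=u_j$ otherwise. Lemma 3.1(b) bounds the length of a phase quadratically in the size of the residual. Our main lemma gives a linear bound.

Its model is the classical integration by parts behind the Landau–Kolmogorov inequalities, which bounds $\int (f')^2$ by $\sup|f|\int|f''|$ plus boundary terms. We apply a discrete version to the successive visits of the iterates to a small cell, where the analogue of $\sup|f|$ is small.

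**Lemma 3.3.** *Let $\Phi$ be a phase, fix any $B$, and put $R:=\max_{k\in\Phi}(\|\rho^k\|_\lambda+\|\omega^k\|_\lambda)$. Then*

$$
|\Phi|\le C+(C\Lambda)^{6m+3}R .
$$

**Proof:** Since $\|u\|_\infty$ is attained at an index with $\lambda_j=1$,

$$
\|u\|_\infty\le C+\|\rho\|_\lambda,\qquad \|u\|_\infty^2\le C\big(1+\big\||\rho|^2\big\|_\lambda\big). \tag{5}
$$

If $R\le1$, Lemma 3.1(b) gives $|\Phi|\le C$. So assume $R>1$. Let $0<\eta\le\epsilon$ be small numbers, to be fixed in Step 4. The constants before that point do not depend on them.

*Step 1: Blocks.* Give iteration $k$ the weight $\alpha_k+\alpha_k^2\|u^k\|_\infty^2$. By Lemma 3.2(b), we can split $\Phi$ greedily into at most $CN/\eta^2$ consecutive *blocks*, each of which is a single iteration or has total weight at most $\eta^2$.

Fix a block of the second kind. Its iterates include the endpoint of its last step. Each step changes $\ln x$ and $\ln s$ by at most $C\eta$ in every component. By Lemma 3.1(a), $\ln(xs)$ changes by at most $C\eta^2$ in every component over the whole block. After scaling $b$ and $x$, we may assume that $\mu\in[1/2,1]$ in the block.

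Let $z_j:=x_j$ for $j\in B$ and $z_j:=s_j$ otherwise. Let $v:=xs/z$ collect the remaining variables. For iterates $k<l$ of the block and a sequence of vectors $f^i$, write

$$
\delta_i:=\mu_i-\mu_{i+1}=\beta\alpha_i\mu_i,\qquad \delta_{kl}:=\mu_k-\mu_l,
$$

$$
f[k,l]:=\frac{f^l-f^k}{\delta_{kl}},\qquad \langle f\rangle_{kl}:=\frac1{\delta_{kl}}\sum_{i=k}^{l-1}\delta_if^i .
$$

Define

$$
g^i:=(\ln z)[i,i+1]=\frac{\ln(e+\alpha_i\rho^i)}{\delta_i},\qquad g^{kl}:=(\ln z)[k,l]=\langle g\rangle_{kl}.
$$

Then

$$
|\rho^i|/C\le|g^i|\le C|\rho^i|,\qquad \delta_i\|g^i\|_\infty\le C\eta,\qquad \|g^{kl}\|_\lambda\le CR. \tag{6}
$$

By Lemma 3.1(a) and (1),

$$
(xs)[k,l]=-e-\langle\omega\rangle_{kl}/\beta+\langle\nu\rangle_{kl},\qquad\text{where } \nu^i:=\alpha_iw^ip^iu^i/\beta. \tag{7}
$$

*Step 2: Chains.* A *chain* $\mathcal K$ is an increasing list of iterates of the block in which each consecutive pair $(k,l)$, called a *link*, satisfies $\delta_{kl}\|g^{kl}\|_\infty\le1$. Put

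$$
E(\mathcal K):=\sum_{(k,l)}\delta_{kl}\big\||g^{kl}|^2\big\|_\lambda,\qquad
V(\mathcal K):=\sum_{(k,l),(l,q)}\|g^{lq}-g^{kl}\|_\lambda .
$$

The sums run over links and over pairs of adjacent links, respectively. Let $E_0$ and $V_0$ be these quantities for the chain of all iterates of the block. We claim that

$$
V(\mathcal K)\le C\Lambda\big(R+E(\mathcal K)+\eta V_0\big),\qquad V_0\le C\Lambda(R+E_0). \tag{8}
$$

For adjacent links, expanding the products gives

$$
\begin{aligned}
&s^l\big(x[l,q]-x[k,l]\big)+x^l\big(s[l,q]-s[k,l]\big)\\
&\qquad=(xs)[l,q]-(xs)[k,l]-\delta_{lq}\,x[l,q]\,s[l,q]-\delta_{kl}\,x[k,l]\,s[k,l].
\end{aligned} \tag{9}
$$

For each link, let

$$
h^{kl}:=\delta_{kl}\big(|g^{kl}|+|g^{kl}|^2\big)+|\langle\nu\rangle_{kl}|.
$$

Both $z[k,l]/z^k$ and $z[k,l]/z^l$ differ from $g^{kl}$ by at most $C\delta_{kl}|g^{kl}|^2$. Moreover, $z^k\,v[k,l]=(xs)[k,l]-v^l\,z[k,l]$. Together with (7) and the definition of a link, this yields

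$$
\delta_{kl}\big|x[k,l]\,s[k,l]\big|\le C\delta_{kl}|g^{kl}|\big(e+|\langle\nu\rangle_{kl}|+|g^{kl}|\big)\le Ch^{kl}.
$$

The two differences on the left of (9) lie in $\ker A$ and $\operatorname{range}A^T$. Applying (3) at iterate $l$, then Lemma 2.3(b) and (7), we get

$$
\|g^{lq}-g^{kl}\|_\lambda\le C\Lambda\Big(\|\langle\omega\rangle_{lq}-\langle\omega\rangle_{kl}\|_\lambda+\|h^{kl}\|_\lambda+\|h^{lq}\|_\lambda\Big). \tag{10}
$$

We now sum (10) along the chain. Since $pu=\rho(r-\rho)$ and $\alpha_i\|r^i-\rho^i\|_\infty\le C$, equation (4) gives $\|\omega^{i+1}-\omega^i\|_\lambda\le C\alpha_iR$. The first terms in the parentheses of (10) therefore add up to at most $2\sum_i\|\omega^{i+1}-\omega^i\|_\lambda\le CR$.

It remains to bound $\langle\nu\rangle_{kl}$. We have $|\nu^i|\le C\delta_i(|g^i|+|g^i|^2)$. Fix a component $j$, and let

$$
\tau_j^{kl}:=\sum_{i=k}^{l-2}|g_j^{i+1}-g_j^i|.
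$$

For $k\le i<l$ we have $|g_j^i-g_j^{kl}|\le\tau_j^{kl}$. So either $|g_j^i|\le2|g_j^{kl}|$ or $|g_j^i|\le2\tau_j^{kl}$. In both cases, by (6),

$$
\delta_i^2|g_j^i|^2\le4\delta_i^2|g_j^{kl}|^2+C\eta\,\delta_i\tau_j^{kl}.
$$

It follows that

$$
|\langle\nu\rangle_{kl}|\le C\Big(\sum_{i=k}^{l-1}\delta_i|g^i|+\delta_{kl}|g^{kl}|^2+\eta\,\tau^{kl}\Big).
$$

Since $\sum_{(k,l)}\|\tau^{kl}\|_\lambda\le V_0$, we obtain $\sum_{(k,l)}\|h^{kl}\|_\lambda\le C(R+E(\mathcal K)+\eta V_0)$. For the chain of all iterates, every $\tau^{kl}$ is zero. This proves (8).

*Step 3: Cells.* At each iterate of $\Phi$, choose a set $J$ of $m$ leaders that maximizes $|\det(a_j/s_j)_{j\in J}|$. Label the iterate by $J$ and by the integers $\lfloor(m/\epsilon)\ln s_j\rfloor$, $j\in J$. By Lemma 3.2(a), the number $F$ of labels that occur satisfies

$$
F\le\binom Nm\Big(\frac{Cm(1+\ln n)}{\epsilon}\Big)^m\le(C\Lambda/\epsilon)^m .
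$$

By Cramer's rule, every vector $a_l/s_l$ is a combination of the vectors $a_j/s_j$, $j\in J$, with coefficients in $[-1,1]$. If $s$ and $s'$ have the same label, then $|s'_j/s_j-1|\le2\epsilon/m$ for $j\in J$. Since $s'-s\in\operatorname{range}A^T$, it follows that $\|s'/s-e\|_\infty\le2\epsilon$.

For a given label, let $\mathcal K$ consist of the two endpoints of every step of the block that starts with this label. By Step 1, the values of $\ln z$ at any two members of $\mathcal K$ differ by at most $C\epsilon$ in each component. For small $\epsilon$, then, $\mathcal K$ is a chain. Every step of the block is a link of one of these at most $F$ chains.

*Step 4: Summation by parts.* For such a chain, let $\psi^k$ be $\ln z^k$ minus its value at the first member. Then $\|\psi^k\|_\infty\le C\epsilon$ and $\delta_{kl}|g^{kl}|^2=g^{kl}(\psi^l-\psi^k)$. Summing by parts in each component and using (6) and (8), we find

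$$
E(\mathcal K)\le C\epsilon\big(R+V(\mathcal K)\big)\le C\epsilon\Lambda\big(R+E(\mathcal K)+\eta V_0\big).
$$

Take $\epsilon$ to be a sufficiently small constant multiple of $1/\Lambda$. Then $E(\mathcal K)\le R+\eta V_0$ and $F\le(C\Lambda)^{2m}$. Adding over the labels and using (8) again gives

$$
E_0\le F\big(R+C\eta\Lambda(R+E_0)\big).
$$

Take $\eta$ to be a sufficiently small constant multiple of $1/(F\Lambda)$. Then $E_0\le CFR$.

By Lemma 3.1(b), (5) and (6), the block has at most $C(1+E_0)\le CFR$ iterations. There are at most $CN/\eta^2\le C\Lambda^3F^2$ blocks, so $|\Phi|\le C\Lambda^3F^3R$. □

**Theorem 3.1.** *Let $A$ be a real matrix with $N$ distinct columns, and let $\Lambda=N(1+\ln n)$. For all $\gamma,\pi\in(0,1)$, both algorithms stop within $(C\Lambda)^{6m+4}\sqrt n\;t$ iterations.*

**Proof:** Take $B=\emptyset$ in each phase. Lemma 2.3(c) gives $\|\rho\|_2\le\chi\|r\|_2\le C\sqrt n$, so $R\le C\sqrt{\Lambda n}$. Apply Lemma 3.3 to each of the at most $Ct$ phases. □

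### 3.1 A Lower Bound with One Equation

Todd and Ye [11] showed that a broad family of long-step algorithms can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. For the plain algorithm we obtain $\Omega(\sqrt n)$. The example repeats a redundant dual constraint many times, a device used by Deza, Nematollahi and Terlaky [5].

**Theorem 3.2.** *Fix $\gamma,\pi\in(0,1)$, and let $A=e^T$, $b=1$ and $c=(0,1,\dots,1)^T$. Start the plain algorithm at the point of the central path with duality gap 1. For all sufficiently large $n$ and all $t\ge1$, it takes at least $(t+\sqrt n)/C$ iterations.*

**Proof:** Since $\mu^+\ge\gamma\mu$, at least $t/C$ iterations are needed. We show that $\sqrt n/C$ iterations are needed to halve the gap.

The starting point is

$$
x_1=s_1=n^{-1/2},\qquad x_j=1/(n+\sqrt n),\quad s_j=1+n^{-1/2}\quad(j\ge2).
$$

Components $2,\dots,n$ stay equal, and $e^T\omega=0$. Hence $|\omega_j|=|\omega_1|/(n-1)$ for $j\ge2$.

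Call an iterate *early* if $\pi\gamma/4\le\sqrt n\,s_1\le1$. All components of $ds$ are equal, and $e^Tdx=0$ gives

$$
ds_1=\frac{\gamma\mu\sum_j1/s_j-1}{\mu\sum_jw_j/s_j^2}.
$$

We always have $\mu\le1/n$. At an early iterate, the numerator is thus at most $-\beta/2$ for large $n$, and the denominator is at most $C$. So $u_1\le-\sqrt n/C$ and $p_1\ge|u_1|/2$.

Positivity of $s_1^+$ forces $\alpha<1/|u_1|<1$. The step therefore ends on the boundary of $\mathcal N(\pi)$, which means $|\omega_1^+|=1-\pi$. Since $p_1u_1<0$, equation (4) excludes the positive sign. Thus every step from an early iterate decreases $s_1$ and ends with $w_1^+=\pi$.

In the first step,

$$
(1+\alpha u_1)(1+\alpha p_1)=\pi(1-\alpha\beta)\ge\pi\gamma,\qquad \alpha p_1<\alpha|u_1|<1.
$$

Hence $\sqrt n\,s_1^1\ge\pi\gamma/2$. As long as the iterates remain early, each later step has $w_1=w_1^+=\pi$, and (4) gives

$$
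\alpha=\frac{\gamma(1-\pi)}{\pi|p_1u_1|}\le\frac Cn,\qquad \alpha|u_1|\le\frac C{\sqrt n}.
$$

So $s_1$ needs $\Omega(\sqrt n)$ further steps to halve, and the first $\sqrt n/C$ iterates are all early. Their step sizes add up to $O(n^{-1/2})$, so the gap is still above $1/2$ after these steps. □

## 4 Analysis for the Residual

We now assume that $A$ is integral. We choose $B$ separately in each phase and bound the sum of the numbers $R$ over the whole run. By (1),

$$
\rho=-\beta\xi-\gamma\,Q_BW^{-1}\omega,\qquad\text{where }\xi:=Q_Be. \tag{11}
$$

Up to sign, $\xi$ is the residual of the affine-scaling direction. We estimate it by adapting the layers and crossover events of Vavasis and Ye [13] (see also [10]) to the leaders. The other indices need a separate count, and the weights $\lambda_j$ keep their total contribution near $\sqrt n$.

**Lemma 4.1.** *For every $\varepsilon\in(0,1]$, one can choose a set $B$ for each phase $\Phi$ so that the numbers $\Xi_\Phi:=\max_{k\in\Phi}\|\xi^k\|_\lambda$ satisfy*

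$$
\sum_\Phi\Xi_\Phi\le C\varepsilon t+C\Lambda^4\sqrt n\,\ln(2n\Delta/\varepsilon).
$$

**Proof:** Fix an optimal pair $(x^*,s^*)$ with $x^*$ supported on the leaders. One exists because moving weight to a leader does not increase the cost. From $x^Ts^*+s^Tx^*=n\mu$, every iterate satisfies

$$
x^*\le(n/\pi)\,x,\qquad s^*\le(n/\pi)\,s. \tag{12}
$$

Let $\Gamma$ be a sufficiently large constant multiple of $n^5\Delta/\varepsilon$.

Consider a phase with first iterate $(\hat x,\hat s)$ and parameter $\hat\mu$. Call a leader $l$ *primal-settled* if $x_l^*\ge\hat x_l/\Gamma$, and *dual-settled* if $s_l^*\ge\hat s_l/\Gamma$. By (12), $\hat s_l$ is within a factor $\Gamma^2$ of $\hat\mu/x_l^*$ in the first case, and of $s_l^*$ in the second.

Join two leaders by an edge if their values $\hat s_l$ are within a factor $\Gamma$ of each other. Let $\mathcal A$ be the set of all indices whose leader lies in a connected component containing a primal-settled leader. For each $j\in\mathcal A$,

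$$
\hat s_{\bar j}\ \text{ is within a factor }\Gamma^{N+1}\text{ of }\hat\mu/x_l^*\ \text{ for some leader $l$ with }x_l^*>0. \tag{13}
$$

Call the phase *mixed* if $\mathcal A$ contains a dual-settled leader $j$. Then $\hat\mu$ is within a factor $\Gamma^{N+3}$ of one of at most $N^2$ fixed positive numbers $s_j^*x_l^*$. Since $\ln\hat\mu$ drops by at least $\beta$ from one phase to the next, there are at most $CN^3\ln\Gamma$ mixed phases. In these we take $B=\emptyset$, and Lemma 2.3(c) gives $\Xi_\Phi\le C\sqrt{\Lambda n}$.

In any other phase, split $\mathcal A$ into

$$
B:=\{j\in\mathcal A: c_j-c_{\bar j}\le\hat s_{\bar j}/\Gamma\},\qquad
L:=\{j\in\mathcal A: c_j-c_{\bar j}\ge\Gamma\hat s_{\bar j}\},
$$

and the remainder $M$. By (13), $j\in M$ requires $\hat\mu$ to be within a factor $\Gamma^{N+2}$ of one of at most $N$ fixed positive numbers $(c_j-c_{\bar j})x_l^*$. So each index belongs to $M$ in at most $CN^2\ln\Gamma$ phases. Write $\lambda(M):=\sum_{j\in M}\lambda_j$.

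Let $(x,s)$ be any iterate of such a phase. No edge leaves $\mathcal A$, so Lemmas 3.2(a) and 2.3(d) give

$$
|Q_{jl}|\le Cn^2\Delta/\Gamma\quad\text{if exactly one of $j,l$ is in }\mathcal A. \tag{14}
$$

By Lemma 2.3(a), all entries of $Q$ are at most $C$ in absolute value.

First let $j\notin\mathcal A$. Since $x-x^*\in\ker A$, we have $Qe=Q(x^*/x)$. For $l\notin\mathcal A$ we have $x_l^*/x_l\le Cn/\Gamma$. Together with (12) and (14), this gives

$$
|\xi_j|\le Cn^4\Delta/\Gamma.
$$

Now let $j\in\mathcal A$, and put $\sigma:=s^*/s$. Since $s-s^*\in\operatorname{range}A^T$, we have

$$
Qe=e-\sigma+Q\sigma .
$$

For $l\in\mathcal A$, the leader $\bar l$ is not dual-settled, and

$$
\sigma_l=\frac{s^*_{\bar l}+c_l-c_{\bar l}}{s_{\bar l}+c_l-c_{\bar l}}.
$$

Lemmas 3.2(a) and 2.3(a) therefore give:

* $0\le\sigma_l\le1$ for $l\in\mathcal A$;
* $\sigma_l\le Cn/\Gamma$ for $l\in B$;
* $1-\sigma_l\le s_{\bar l}/s_l\le Cn/\Gamma$ and $|Q_{jl}|\le Cn/\Gamma$ for $l\in L$.

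Splitting $(Q\sigma)_j$ over $M$, $B$, $L$ and the complement of $\mathcal A$, we find

$$
|(Q\sigma)_j|\le C\lambda_j\lambda(M)+Cn^4\Delta/\Gamma .
$$

Finally, $\xi_j=\sigma_j-(Q\sigma)_j$ on $B$, and $\xi_j=1-\sigma_j+(Q\sigma)_j$ on $L\cup M$. Summing over all $j$ yields

$$
\Xi_\Phi\le C\Lambda\,\lambda(M)+Cn^5\Delta/\Gamma\le C\Lambda\,\lambda(M)+\varepsilon .
$$

The sum of $\lambda(M)$ over the phases is at most $CN^2\ln\Gamma\cdot\sum_j\lambda_j\le CN^2\sqrt{\Lambda n}\,\ln\Gamma$. Adding the mixed phases and using $N\le\Lambda$ completes the proof. □

Next we bound the deviation $\omega$ from the central path. This is the only estimate that needs the cap.

**Lemma 4.2.** *For the capped algorithm, with any choice of a set $B$ for each phase,*

$$
\sum_\Phi\max_{k\in\Phi}\|\omega^k\|_\lambda\le C\Lambda\Big(\sqrt n+\sum_\Phi\Xi_\Phi\Big).
$$

**Proof:** At a given iteration, let $Z:=\operatorname{diag}(\alpha(r-\rho))$ and $T:=ZWQ_BW^{-1}$. Since $pu=\rho(r-\rho)$, equations (4) and (11) give

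$$
(1-\alpha+\alpha\gamma)\,\omega^+=(1-\alpha)\,\omega-\alpha\gamma\,T\omega-\alpha\beta\,ZW\xi. \tag{15}
$$

By (2), $\|Z\|_2\le\theta/\chi$. Lemma 2.3(c) then gives $\|T\|_2\le\theta$. Write $T=ZI_B+T'$. Then $\|ZI_Bv\|_\lambda\le\theta\|v\|_\lambda$. By Lemma 2.3(b), $\|T'v\|_2\le C_1\sqrt\Lambda\,\|v\|_\lambda$ for a constant $C_1\ge1$.

Set $K:=2C_1\sqrt\Lambda/(1-\theta)$, and define the norm

$$
\|v\|_*:=\min\{K\|v'\|_\lambda+\|v''\|_2:\ v=v'+v''\}.
$$

It is the same at every iteration. The decomposition $Tv=ZI_Bv'+(T'v'+Tv'')$ shows that $\|Tv\|_*\le\frac{1+\theta}2\|v\|_*$. With $\zeta:=\gamma(1-\theta)/2$, equation (15) now gives

$$
\|\omega^+\|_*\le(1-\zeta\alpha)\|\omega\|_*+CK\alpha\|\xi\|_\lambda .
$$

Let $\Omega_\Phi$ be the value of $\|\omega\|_*$ at the start of $\Phi$. Within $\Phi$, this norm is at most $\Omega_\Phi+CK\Xi_\Phi$. At the start of the next phase, it is at most $\exp(-\zeta)\,\Omega_\Phi+CK\Xi_\Phi$. Since $\|\omega^0\|_*\le\sqrt n$, summing a geometric series gives

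$$
\sum_\Phi\max_{k\in\Phi}\|\omega^k\|_*\le C\Big(\sqrt n+K\sum_\Phi\Xi_\Phi\Big).
$$

The lemma follows because $\|v\|_\lambda\le\sqrt\Lambda\,\|v\|_*$ and $K\le C\sqrt\Lambda$. □

**Lemma 4.3.** *If $1-\pi\le\gamma/6$, then every step of the plain algorithm satisfies (2) for some $\theta<1$ depending only on $\pi$.*

**Proof:** Put $\delta:=1-\pi<1/6$. We have $\gamma/w_j\ge4\delta$ and $r_j\le1/5$, so $|r_j|\le1-4\delta$. By (4), $\alpha^2|p_ju_j|\le2\delta/\pi$. Hence $h:=\alpha\max\{|p_j|,|u_j|\}$ satisfies

$$
h(h-1+4\delta)\le2\delta/\pi .
$$

At $h=\pi$ the left side equals $3\delta\pi$, which exceeds $2\delta/\pi$. So the positive root $h_0$ of the corresponding equation satisfies $h\le h_0<\pi\le1/\chi$. Take $\theta:=\chi h_0$. □

**Theorem 4.1.** *Let $A$ be integral. For all $\gamma,\pi,\theta\in(0,1)$, the capped algorithm stops within*

$$
Ct+(C\Lambda)^{6m+11}(1+\ln\Delta)\sqrt n
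$$

*iterations. The same bound holds for the plain algorithm if $1-\pi\le\gamma/6$.*

**Proof:** By Lemma 4.3, it suffices to treat the capped algorithm. Equation (11) and Lemma 2.3(b) give $\|\rho\|_\lambda\le\|\xi\|_\lambda+C\Lambda\|\omega\|_\lambda$. Sum Lemma 3.3 over the phases and apply Lemma 4.2. For any choice of the sets $B$, the number of iterations is at most

$$
Ct+G\Big(\sqrt n+\sum_\Phi\Xi_\Phi\Big),\qquad\text{where } G:=(C\Lambda)^{6m+5}.
$$

Now use Lemma 4.1 with $\varepsilon:=1/G$. Since $m\le\Lambda$, we have $\ln(2n\Delta G)\le C\Lambda^2(1+\ln\Delta)$, and the bound follows. □

Theorem 2.2 gives $\Lambda\le Cm^2\Delta^2\ln n$. Substituting this into Theorems 3.1 and 4.1, we obtain:

**Corollary 4.1.** *For integral $A$ and all $\gamma,\pi\in(0,1)$, the plain algorithm stops within $(Cm^2\Delta^2\ln n)^{6m+4}\sqrt n\;t$ iterations.*

**Corollary 4.2.** *For integral $A$, the capped algorithm stops within $Ct+(Cm^2\Delta^2\ln n)^{6m+12}\sqrt n$ iterations. So does the plain algorithm if $1-\pi\le\gamma/6$.*

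## 5 Conclusion

Amortizing the second-order terms gives bounds that cover the whole run, do not involve $\kappa(D)$, and are pseudo-polynomial for fixed $m$. When $m$ and $\Delta$ are fixed and $1-\pi\le\gamma/6$, the worst-case number of iterations of the plain algorithm lies between $\Omega(t+\sqrt n)$ and $O(t)+\sqrt n\,(\log n)^{O(1)}$. Here the worst case is over instances with at most $m$ equations and subdeterminants at most $\Delta$. In this setting the number of variables contributes only a one-time cost, and each further bit of precision costs a constant number of iterations on average.

Three questions remain open. We do not know whether the logarithmic factors are necessary. Our bounds are exponential in $m$, so they improve on $O(nt)$ only when $n$ is very large compared with $m$ and $\Delta$, and we do not know the correct dependence on these two parameters. Finally, for the plain algorithm with $1-\pi>\gamma/6$ we have proved only the multiplicative bound of Corollary 4.1.
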